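# Round and Per-Processor Sample Complexity of Comparison-Based Partitioning in Parallel Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling and histogramming find a 2-balanced partition of the keys on $p$ processors from $O(p)$ samples, a constant number per processor on average. We show that no comparison-based algorithm achieves a constant at every processor, however many rounds it uses. We charge only for communicated keys and assume that the input is large. For every $r\ge2$, the number of keys that the busiest processor must contribute to a randomized $r$-round algorithm is

$$\Theta\Big(\sqrt{\log p\,/\log\min\{r,\log p\}}\Big).$$

Consequently, one sample per processor per round leads to $\Theta(\sqrt{\log p/\log\log p})$ rounds, whereas $O(p)$ freely allocated samples per round are known to give $\Theta(\log^*p)$. For imbalance $1+\epsilon$ with $p^{-2}\le\epsilon\le1$, we show that the additional cost is $\epsilon^{-1/2-1/(2r)}$ keys, up to factors polylogarithmic in $1/\epsilon$. It stays polynomial in $1/\epsilon$ with unlimited rounds, although the average cost is then logarithmic.

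## 1 Introduction

### 1.1 Background

A partition-based sorting algorithm selects $p-1$ splitters from a sample and then sends each key to its destination. The traditional parameter of such an algorithm is its *oversampling ratio*, the number of keys that each processor contributes to the sample [4]. With a single round, the right ratio is $\Theta(\log p)$.

Further rounds allow sampling to concentrate where splitters are still missing. Yang, Harsh and Solomonik [15] showed that $O(p)$ samples in total suffice in $O(\log^*p)$ rounds, and that this number of rounds is optimal. The total cannot be reduced, since the output has $p-1$ keys. The remaining question is whether the samples can be shared evenly among the processors, which would make the oversampling ratio constant.

### 1.2 Our contribution

We prove that they cannot, and we determine how uneven the contributions must be. Let $s_r(p,\epsilon)$ be the least number of keys per processor with which a comparison-based $r$-round algorithm finds a $(1+\epsilon)$-balanced partition of a large input (Section 1.5). Throughout, we write

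$$\lambda=\ln(1+\min\{r,\ln p\}),\qquad \Lambda=\ln(100/\epsilon).$$

First, Theorems 7 and 13 show that for large $p$, uniformly over all $r\ge2$,

$$s_r(p,1)=\Theta\big(\sqrt{\ln p/\lambda}\big).$$

Thus a second round lowers the ratio from $\log p$ to $\sqrt{\log p}$, and all further rounds together gain only a factor of $\sqrt{\log\log p}$. The lower bound also shows that a constant ratio forces imbalance $\Omega(\log p/\log\log p)$.

Second, Theorems 10, 13 and 19 give absolute constants $c,C>0$ such that, for large $p$, $r\ge2$ and $p^{-2}\le\epsilon\le1$,

$$c\Big(\sqrt{\tfrac{\ln p}{\lambda}}+\epsilon^{-\frac12}+\tfrac1r\,\epsilon^{-\frac12-\frac1{2r}}\Big)\le s_r(p,\epsilon)\le C\Big(\sqrt{\tfrac{\ln p}{\lambda}}+\Lambda^3\epsilon^{-\frac12-\frac1{2r}}\Big).$$

The two sides differ by a factor of $O(\Lambda^4)$ for every $r$.

| Task | Limit on the average [8, 15] | Limit on every processor |
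|---|---|---|
| Keys for 2-balance, unlimited rounds | $\Theta(1)$ | $\Theta(\sqrt{\log p/\log\log p})$ |
| Rounds for 2-balance, $O(1)$ keys per round | $\Theta(\log^*p)$ | $\Theta(\sqrt{\log p/\log\log p})$ |
| Additional keys for $1+\epsilon$, unlimited rounds | $O(\log(1/\epsilon))$ | $\tilde\Theta(\epsilon^{-1/2})$ |

### 1.3 Related work

In one round, regular sampling [14] uses $\Theta(p)$ keys per processor and is deterministic. AMS-sort [2] uses $O(\log p+1/\epsilon)$ random keys per processor, and the term $\log p$ is necessary [15].

Histogram sort with sampling (HSS) [8] uses $O(p(\log p/\epsilon)^{1/r})$ samples in each of $r$ rounds. Its version with $O(\log(\log p/\epsilon))$ rounds is described in [8] as taking $O(1)$ samples from each processor per round. Corollary 14 shows that this description must be read as an average, for HSS or any other comparison-based algorithm.

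The lower bounds of [15] are the closest to ours. They concern the total sample size, so they give nothing above a constant per processor once $O(\log^*p)$ rounds are available. Huang and Yi [9] bound the maximum individual cost of one-round quantile summaries, but at the accuracy needed here their bound is at least $p$.

### 1.4 Problem Statement

Each of $p$ processors holds a sorted list of $n$ keys, and all $N=pn$ keys are distinct. In the analysis we identify a key with its global rank, and $A_j\subseteq\{1,\dots,N\}$ denotes the keys of processor $j$.

**Definition 1.** Splitters $x_1\le\dots\le x_{p-1}$, together with $x_0=0$ and $x_p=N$, form a *$\Delta$-balanced partition* if $x_{i+1}-x_i\le\Delta n$ for all $i$.

Repetitions are allowed, so an algorithm may use fewer than $p-1$ distinct splitters.

### 1.5 Cost and Execution Model

In each round, the algorithm names a set of keys by owner and local position. These keys are *sampled*, and the algorithm learns the rank of each of them in every local list. Its choices may depend on random bits and on the *history*, that is, all earlier samples and answers. The splitters must be sampled keys, as they have to be broadcast.

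The answers determine every comparison that a processor can make among its own keys and communicated keys. Our lower bounds therefore cover comparison-based algorithms with arbitrary messages, provided that a key counts as sampled when it leaves its owner.

**Definition 2.** An algorithm has *ratio* $s$ if it never samples more than $s$ keys of one processor, over all rounds. We let $s_r(p,\epsilon)$ be the least $s$ such that, for all sufficiently large $n$, some $r$-round algorithm with ratio $s$ finds a $(1+\epsilon)$-balanced partition with probability at least $2/3$ on every input.

Our algorithms need only the summed histogram, as HSS does, except in Phase 2 below. That phase uses the individual local histograms, and it is absent from the two-round algorithm.

## 2 Per-Processor Upper Bounds and Algorithms

Throughout this section, $p$ exceeds an absolute constant, $r\ge2$ and $n\ge8$.

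### 2.1 Sampling with a Final Repair Round

A *gap* is a maximal run of unsampled ranks. It is *heavy* if it has at least $n$ ranks. If no gap is heavy, we can choose a sample $x_i\in((i-1)n,in]$ for each $i<p$, and these form a 2-balanced partition.

Set

$$\sigma=\big\lceil8\sqrt{\ln p/\lambda}\,\big\rceil,\qquad K=\lceil512\ln p\rceil.$$

If $\lambda\le100$, let $T=0$. Otherwise let $T=2\lceil e^{\lambda/3}\rceil$ and $\beta=\sigma/T$. In both cases $T+2\le r$. Since $T=O(\ln^{1/3}p)$, we have $\beta\ge4$ for large $p$.

Each processor first draws $K$ of its keys, independently and uniformly. These are its *candidates*, and they play no role until the last round. The algorithm has three phases.

- **Phase 1 (one round).** Each processor samples $\sigma$ of its keys, independently and uniformly.
- **Phase 2 ($T$ rounds).** In each round, every processor has $\lceil16\beta\rceil$ *slots*, and every heavy gap $g$ issues $\lceil\beta|g|/n\rceil$ *requests*. A request picks a uniform key of $g$ and a uniform slot of that key's owner. The requests are drawn independently, conditioned on no two picking the same slot. The picked keys are sampled.
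- **Phase 3 (one round).** For each heavy gap $g$, let $k_g=\lceil80|g|/n\rceil$. A processor with $c>0$ candidates in $g$ lists them in order, with multiplicity, and samples every $\lceil c/k_g\rceil$-th one.

Phase 2 is possible because the history shows which local positions lie in each gap. Phase 3 is regular sampling [14] applied to the candidates. Following a random step with a deterministic repair of what remains is a familiar design, used for instance by Beck [3].

### 2.2 Upper Bound for 2-Balanced Partitioning

At any time, define the *exposure* of processor $j$ as

$$V_j=\sum_g|g|/n,$$

where the sum is over the heavy gaps that contain a candidate of $j$. Exposure never increases. We show that it bounds the cost of Phase 3, and that the first two phases make it small.

Cut the ranks into at most $16p$ *cells* of length $\ell=\lfloor n/8\rfloor\ge n/16$ and one shorter remainder. A heavy gap $g$ contains at least $|g|/\ell-2\ge6|g|/n$ cells. It meets at most $|g|/\ell+2\le20|g|/n$ cells, counting the remainder. If $x\in g$, then $g$ contains one of the three cells whose index is within 1 of $\lceil x/\ell\rceil$. We call these cells *near* $x$.

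**Lemma 3.** *In Phase 3, processor $j$ samples at most $81V_j$ keys, where $V_j$ is its exposure at the start of the phase. With probability at least $1-34p^{-3}$, no heavy gap remains afterwards.*

*Proof.* The first claim follows from $k_g\le81|g|/n$.

The number of candidates in a cell is a sum of independent indicators with mean $\mu=K\ell/n\ge32\ln p$. By Chernoff bounds, except with probability $17p\cdot2p^{-4}$, every cell has between $\mu/2$ and $2\mu$ candidates, and the remainder has at most $2\mu$. A heavy gap $g$ then has at most $40\mu|g|/n$ candidates.

Consider an interval inside $g$ that is still unsampled after Phase 3. A processor with $c>0$ candidates in $g$ has at most $\lceil c/k_g\rceil-1<c/k_g$ of them in this interval. The interval therefore has fewer than $40\mu|g|/(nk_g)\le\mu/2$ candidates in total. It contains no cell, so it is not a heavy gap. ∎

**Lemma 4.** *For each $j$, after Phase 1 we have $V_j\le\lambda\sigma$ with probability at least $1-2p^{-3}$.*

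*Proof.* A fixed set $X$ of ranks is unsampled with probability

$$\prod_i(1-|X\cap A_i|/n)^\sigma\le e^{-\sigma|X|/n}.\tag{1}$$

Fix the candidates of $j$. Let $M\ge6V_j$ be the number of cells contained in the gaps counted by $V_j$. These cells form disjoint runs, each of which includes one of the at most $3K$ cells near a candidate.

There are at most $3Ka\le(3K)^a$ such runs of length $a$, and fewer than $2^m$ sequences of lengths with sum $m$. By (1), for large $p$,

$$\Pr[M=m]\le(6K)^me^{-\sigma m/16}\le e^{-\sigma m/32}.$$

Summing gives $\Pr[M\ge96\ln p/\sigma]\le2p^{-3}$. Otherwise $V_j\le16\ln p/\sigma\le\lambda\sigma$. ∎

These two lemmas already give ratio $O(\sqrt{\log p})$ in two rounds. Phase 2 removes the factor $\lambda$ from Lemma 4. To control the effect of its conditioning, we use the following form of the Lovász local lemma.

**Lemma 5 (see Haeupler, Saha and Srinivasan [7]).** *Let $\mathcal B$ be a finite family of events determined by independent variables. For an event $E$, let $\Gamma(E)$ be the members of $\mathcal B$, other than $E$, that share a variable with $E$. Suppose that numbers $x_B\in(0,1)$ satisfy $\Pr[B]\le x_B\prod_{B'\in\Gamma(B)}(1-x_{B'})$ for all $B\in\mathcal B$. Then with positive probability no member of $\mathcal B$ occurs. Conditioned on this, every event $E$ has probability at most $\Pr[E]\prod_{B\in\Gamma(E)}(1-x_B)^{-1}$.*

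We take the requests as variables and the possible collisions of two requests as $\mathcal B$. A heavy gap issues at most $2\beta|g|/n$ requests. Before conditioning, a processor thus receives at most $2\beta$ requests in expectation, and a slot receives at most $1/8$. The collisions involving any one request therefore have total probability at most $1/8$.

With $x_B=2\Pr[B]$, each product in the hypothesis is at least $1/2$, so the lemma applies. Hence Phase 2 is well defined, and its conditioning increases the probability of an event on $Q$ requests by a factor of at most $(4/3)^Q$.

**Lemma 6.** *Fix the candidates and the history before a round of Phase 2. Let $V>0$ and $V'$ be the exposure of processor $j$ before and after the round. For $0<\eta\le1/64$,*

$$\Pr[V'\ge(1-\eta)V]\le(64\eta)^{\beta V/2}.$$

*Proof.* Let $\mathcal G$ be the gaps counted by $V$. They issue $Q\ge\beta V\ge4V$ requests, and the event depends only on these. We first treat the requests as independent.

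At most $V$ gaps are counted by $V'$, and each has two ends. So there is a set $I$ of at most $2V\le Q/2$ requests such that all of them are already gaps when only $I$ is added to the old sample.

Fix $I$, in at most $2^Q$ ways, and condition on the keys it picks. Adding these keys leaves at most $V$ heavy gaps inside $\mathcal G$. There are thus at most $2^V\le2^{Q/4}$ choices for the union $X$ of the gaps counted by $V'$. The event requires that $|X|\ge(1-\eta)Vn$ and that every request outside $I$ misses $X$.

A request of $g$ misses $X$ with probability $|g\setminus X|/|g|$. These probabilities sum to at most

$$\sum_{g\in\mathcal G}2\beta|g\setminus X|/n\le2\beta\eta V\le2\eta Q.$$

At least $Q/2$ requests lie outside $I$. By the AM–GM inequality, they all miss $X$ with probability at most $(4\eta)^{Q/2}$. Including the effect of conditioning, the event has probability at most

$$(4/3)^Q\,2^{5Q/4}(4\eta)^{Q/2}\le(64\eta)^{Q/2}\le(64\eta)^{\beta V/2}.\qquad∎$$

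**Theorem 7.** *For large $p$, $r\ge2$ and $n\ge8$, there is an $r$-round algorithm with ratio $O(\sqrt{\ln p/\lambda})$ that leaves no heavy gap, and hence finds a 2-balanced partition, with probability at least $1-1/p$.*

*Proof.* We claim that each $j$ has $V_j\le100\sigma$ before Phase 3, except with probability $3p^{-3}$. For $\lambda\le100$, this follows from Lemma 4.

For $\lambda>100$, let $\eta=2\ln\lambda/T$, so that $64\eta\le e^{-\lambda/4}$. Say that a round *stalls* if $V'\ge(1-\eta)V$. Any $T/2$ rounds that do not stall reduce the exposure by a factor of at least $\lambda$. So if $V_j\le\lambda\sigma$ before Phase 2 and $V_j>\sigma$ after it, at least $T/2$ rounds stall with exposure above $\sigma$. By Lemma 6 and a union bound over the choice of these rounds, this has probability at most

$$2^T(64\eta)^{\beta\sigma T/4}\le2^Te^{-\lambda\sigma^2/16}\le2^Tp^{-4}\le p^{-3}.$$

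Together with Lemma 4, this proves the claim.

We abort if Phase 3 would take more than $8100\sigma$ keys from a processor. Phases 1 and 2 take at most $\sigma+T\lceil16\beta\rceil\le18\sigma$. By Lemma 3 and the claim, the failure probability is at most $34p^{-3}+3p^{-2}\le1/p$. ∎

A small ratio is also compatible with the linear total sample size of [15]. We use the same tower-like growth of the sampling rate as that paper.

**Corollary 8.** *For large $p$ and $n\ge8$, a 2-balanced partition can be found with probability at least $1-1/p$ in $\log^*p+O(1)$ rounds, with ratio $O(\sqrt{\log p})$ and $O(p)$ samples in expectation. Only summed histograms are needed.*

*Proof.* Take the algorithm for $r=2$ and spread out Phase 1. Let $a_0=0$, $a_1=512$ and $a_{i+1}=2^{a_i/32}$ for $i\ge1$. In round $i$, a processor considers those of its $\sigma$ draws whose index lies in $(a_{i-1},a_i]$. It samples only the ones that lie in a currently heavy gap. This takes at most $\log^*p+O(1)$ rounds.

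Every new heavy gap lies inside an old one. By induction, withholding the other draws does not change the heavy gaps, so Theorem 7 still applies.

By (1), applied to the cells near a fixed key, that key lies in a heavy gap after $a$ draws per processor with probability at most $3e^{-a/16}$. The expected sample size is therefore at most

$$p\Big(a_1+3\sum_{i\ge1}a_{i+1}e^{-a_i/16}+3Ke^{-\sigma/16}\Big)=O(p).\qquad∎$$

### 2.3 Upper Bound for Small Imbalance

Let $p^{-2}\le\epsilon\le1$ and $n\ge48\Lambda/\epsilon$. Searching for fixed target ranks is too expensive, since one processor may own all keys close to $\Omega(\min\{p,1/\epsilon\})$ of them. We instead let the targets drift at random, and we keep some splitters in reserve for searches that fail. Set

$$m=p-\lfloor\epsilon p/4\rfloor,\quad B=\lceil\epsilon^{-1/2}\rceil,\quad w=\sqrt\epsilon\,n/8,\quad q=\min\{r,\lceil\Lambda\rceil\},\quad\theta=\epsilon^{-1/(2q)}.$$

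Draw $y_0,y_B,y_{2B},\dots$ independently and uniformly from $[0,w]$, and define the other $y_i$ by linear interpolation. Each $y_i$ has density at most $2/w$, and $|y_{i+1}-y_i|\le\epsilon n/8$. Let

$$t_i=i(N+w)/m-y_i\qquad(0\le i\le m).$$

The *targets* are $t_1,\dots,t_{m-1}$. Since $w\le\epsilon N/8$, the spacing $(N+w)/m$ lies in $[n,(1+\epsilon/2)n]$. Hence

$$t_0\le0,\qquad t_m\ge N,\qquad 7n/8\le t_{i+1}-t_i\le(1+5\epsilon/8)n.\tag{2}$$

Let $D_k=w\theta^{-k}$, so that $D_q=\epsilon n/8$. The *$k$-windows* of a target $t$ are $[t-D_k,t]$ and $[t,t+D_k]$. They lie inside $[1,N]$, and those of different targets are disjoint. Round $k=1,\dots,q$ of the search runs as follows.

- Each key is *marked* independently with probability $\rho_k=6\Lambda/D_k$.
- In round 1, a processor offers all its marked keys. In a later round, a target is *active* if both of its $(k-1)$-windows contain samples. A processor offers the marked keys that lie between the nearest samples on the two sides of an active target.
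- A processor samples its offered keys if there are at most $S=40\Lambda z$ of them, where $z=192\Lambda\theta B$. Otherwise it samples none.

A target is *missed* if the search ends with no sample within distance $D_q$ of it.

**Lemma 9.** *The expected number of missed targets is at most $10^{-4}\epsilon p$.*

*Proof.* For $k\ge2$, let $X_{j,k}$ count the keys of $j$ that are marked in round $k$ and lie in a $(k-1)$-window. Let $X_{j,1}$ count all keys of $j$ marked in round 1. Processor $j$ offers at most $X_{j,k}$ keys in round $k$.

Given the targets, $X=X_{j,k}$ is binomial with some mean $\mu$. For $k=1$ we have $\mu=n\rho_1\le z$.

For $k\ge2$, a fixed key can lie in a window of only one target, whose index does not depend on the $y_i$. It does so with probability at most $4D_{k-1}/w$. Thus $\mathbb E\mu\le4n\rho_kD_{k-1}/w\le z$.

Write $\mu=\sum_aZ_a$, where $Z_a$ is the contribution of the targets with $aB\le i<(a+1)B$. Then $Z_a\le3BD_{k-1}\rho_k\le z$. The $Z_a$ with even $a$ are independent, and so are those with odd $a$. Using Cauchy–Schwarz and $e^v\le1+2v$ on $[0,1]$, we get

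$$\mathbb E e^{X/(4z)}\le\mathbb Ee^{\mu/(2z)}\le\prod_a\big(\mathbb Ee^{Z_a/z}\big)^{1/2}\le e^{\mathbb E\mu/z}\le e.$$

The same final bound holds for $k=1$. Since $X\le8ze^{X/(8z)}$ and $z\le4\Lambda e^\Lambda$,

$$\mathbb E[X\mathbf 1_{X>S}]\le8ez\,e^{-S/(8z)}\le88\Lambda e^{-4\Lambda}.$$

Call a target *spoiled* if, for some $k$, one of its $k$-windows contains no key marked in round $k$, or contains such a key whose owner has $X_{j,k}>S$.

If a target is not spoiled, then by induction both of its $k$-windows contain samples after round $k$. Indeed, a marked key in such a window is sampled unless an earlier sample on that side is at least as close. So only spoiled targets are missed.

A $k$-window has at least $D_k/2$ keys, so it has no marked key with probability at most $e^{-3\Lambda}$. Each marked key spoils at most one target. The expected number of spoiled targets is thus at most

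$$pq\,(2e^{-3\Lambda}+88\Lambda e^{-4\Lambda})\le pe^{-2\Lambda}\le10^{-4}\epsilon p,$$

where we used $q\le2\Lambda$ and $\Lambda\ge\ln100$. ∎

**Theorem 10.** *For large $p$, $r\ge2$, $p^{-2}\le\epsilon\le1$ and $n\ge48\Lambda/\epsilon$, there is an $r$-round algorithm with ratio*

$$O\big(\sqrt{\ln p/\lambda}+\Lambda^3\epsilon^{-1/2-1/(2r)}\big)$$

*that finds a $(1+\epsilon)$-balanced partition with probability at least $0.99$.*

*Proof.* Run the search and the algorithm of Theorem 7 side by side, each ignoring the other's samples. The search adds $qS$ to the ratio, which is within the stated bound because $\theta\le2\epsilon^{-1/(2r)}$. By Theorem 7 and Markov's inequality, with probability at least $0.99$ no gap is heavy and at most $\lfloor\epsilon p/4\rfloor$ targets are missed.

For each target that is not missed, choose a sample within distance $\epsilon n/8$. For each missed target, choose the nearest sample on each side, using $0$ or $N$ if there is none. These two points are at most $n$ apart. At most $p-1$ points are chosen in total.

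List the points in the order of their targets, starting at $0$ and ending at $N$. By (2), no step in this list increases the rank by more than $(1+\epsilon)n$. The same therefore holds after the list is sorted. ∎

## 3 Per-Processor Lower Bounds

We prove two separate lower bounds.

- For the dependence on $p$, we split the processors into small groups that own disjoint key ranges. A group whose samples are repeatedly unhelpful cannot borrow samples from another group.
- For the dependence on $\epsilon$, we use the fact that balanced splitters are nearly evenly spaced. A periodic layout then places many splitters on a few processors, and a random interleaving makes each of them costly to find.

In both cases, by averaging over the random bits, it suffices to bound the success probability of a deterministic algorithm on a random input.

Both distributions consist of independent components, and the answer to a sample depends only on the component that contains it. A fixed history thus imposes a separate condition on each component. Hence *the components remain independent given the history*.

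### 3.1 Bound for Constant Imbalance

We use many small, independent copies of the input distribution of [15].

**Construction 11.** Given an integer $s\ge1$ and a real $\Delta\ge1$, let $d=4s(\lfloor\Delta\rfloor+1)$, and let $n$ be a multiple of $2s$.

1. Form $\lfloor p/d\rfloor$ groups of $d$ processors, and give each group $dn$ consecutive ranks. Leftover processors hold the remaining ranks in a fixed way.
2. Cut the range of each group into $2s$ equal *parts*, and cut each part into $d$ equal *subintervals*.
3. In each part, assign the subintervals to the processors of the group by an independent uniform permutation.

A subinterval is *opened* once one of its keys is sampled. A group is *unlucky* at time $t$ if, after each of the first $t$ rounds, the opened subintervals in each of its parts are the lowest ones of that part. The history determines which groups are unlucky.

**Lemma 12.** *For any deterministic $r$-round algorithm, the probability that no group is unlucky at time $r$ is at most*

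$$\big(1-\min\{r+1,d\}^{-2sd}\big)^{\lfloor p/d\rfloor}.$$

*Proof.* Let $a_t=\min\{r+1-t,d\}$. For $1\le t\le r$ and $0\le k\le v\le d$,

$$\binom vk a_t^{\,v-k}\le a_{t-1}^{\,v}.\tag{3}$$

If $a_t=d$, this follows from $\binom vk\le d^k$. Otherwise $a_{t-1}=a_t+1$, and it follows from the binomial theorem.

For a group $G$ that is unlucky at time $t$ and has $U$ unopened subintervals, let $\phi_t(G)=a_t^{-U}$. For any other group, let $\phi_t(G)=0$.

Condition on the history of the first $t-1$ rounds, and consider a part of an unlucky group. Its $v$ unopened subintervals lie above all samples in the part. The history does not depend on their relative order, so that order is uniform. Round $t$ opens the subintervals of $k$ specified processors among these, and they are the lowest $k$ with probability $\binom vk^{-1}$. Multiplying over the parts and using (3), we obtain

$$\mathbb E[\phi_t(G)\mid\text{history}]\ge\phi_{t-1}(G).$$

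This is trivially true for the other groups as well. The groups are conditionally independent, so $\prod_G(1-\phi_t(G))$ is a nonnegative supermartingale. It starts at the stated bound, and it ends at 1 if no group is unlucky. ∎

**Theorem 13.** *Let $p\ge3$, $\Delta\ge1$ and integers $r,s\ge1$ satisfy $32\Delta s^2\lambda\le\ln p$, and let $n$ be a multiple of $2s$. For every randomized $r$-round algorithm with ratio $s$, there is an input on which it finds a $\Delta$-balanced partition with probability at most $\exp(-\sqrt p/(2\ln p))$.*

*Proof.* A group contributes at most $sd$ samples, so one of its $2s$ parts has at most $d/2$ opened subintervals. If the group is unlucky at time $r$, the upper half of that part is unsampled. This half has $(d/2)\cdot n/(2s)>\Delta n$ keys, so the algorithm fails.

We have $d\le8\Delta s\le\ln p$, and therefore

$$\min\{r+1,d\}^{2sd}\le e^{16\Delta s^2\lambda}\le\sqrt p.$$

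There are at least $p/(2\ln p)$ groups, and Lemma 12 gives the result. ∎

Taking $\Delta=2$ matches Theorem 7. Since $\lambda=O(\log\log p)$ for every $r$, a constant ratio requires $\Delta=\Omega(\log p/\log\log p)$.

**Corollary 14.** *Fix an integer $c\ge1$, and allow each processor at most $c$ samples per round. For large inputs, the number of rounds needed to find a 2-balanced partition with probability $2/3$ is $\Theta(\sqrt{\log p/\log\log p})$.*

*Proof.* Such an algorithm has ratio $cr$, so the lower bound follows from Theorem 13. For the upper bound, take Theorem 7 with $r=\lceil\ln p\rceil$. Each of its rounds has a fixed per-processor limit, and these limits sum to $O(\sigma)$. Replace a round with limit $a$ by $a$ rounds with limit 1. ∎

### 3.2 Bound for Small Imbalance

Let $p^{-2}\le\epsilon\le\epsilon_0$ for a small absolute constant $\epsilon_0$. Choose an odd integer $d\ge5$ with

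$$\epsilon^{-1/2}/32\le d\le\epsilon^{-1/2}/16.$$

Then $d\le p/16$. Let $n$ be a multiple of $d$ with $\epsilon n\ge2$, and set

$$u=\epsilon n,\qquad b=2n/d,\qquad\theta=\big(b/(10u)\big)^{1/r}\ge\epsilon^{-1/(2r)},\qquad\ell_k=u\theta^{r+1-k}.$$

The scales $\ell_k$ decrease from $\ell_1=b/10$ to $\ell_{r+1}=u$.

**Construction 15.**

1. Form $\lfloor p/(2d)\rfloor$ groups, each consisting of $d$ pairs of processors. Starting from rank 1, give each group $2dn$ consecutive ranks. This covers at least $7N/8$ ranks. Leftover processors hold the rest in a fixed way.
2. Cut the range of each group into $d^2$ *blocks* of length $b$, and deal them cyclically to its $d$ pairs.
3. Independently in each block, define
$$f(x)=\frac x2+\sum_{k=1}^r\sum_vh_{k,v}\max\Big\{0,\,1-\frac{|x-v|}{\ell_k}\Big\}.$$
Here $v$ ranges over the multiples of $\ell_k$ in $[\ell_k,b-\ell_k]$, and the *heights* $h_{k,v}$ are independent and uniform in $[0,\ell_k/(4r)]$.
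4. Give position $x\in\{1,\dots,b\}$ of the block to the first processor of its pair if $\lfloor f(x)\rfloor>\lfloor f(x-1)\rfloor$, and to the second processor otherwise.

Each level $k$ changes the slope of $f$ by at most $1/(4r)$, so the slope lies in $[1/4,3/4]$. The first processor thus owns exactly $\lfloor f(x)\rfloor$ of the first $x$ positions. Since $f(0)=0$ and $f(b)=b/2$, every processor receives $n$ keys.

The first lemma is deterministic. It describes a small family of patterns that every balanced partition must contain.

**Lemma 16.** *There is a family of at most $(p/\epsilon)2^{7d}$ sequences $(t_0,\dots,t_{d-1})$, called tracks and independent of the heights, with the following properties.*

*(a) For every $(1+\epsilon)$-balanced partition, there are at least $p/(8d)$ tracks all of whose points are within distance $u$ of a splitter.*

*(b) Every track has at least $2d/5$ central points. These lie in distinct blocks, at distance at least $b/5$ from the block ends, and their blocks belong to at most four processors in total.*

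*Proof.* In a balanced partition, the *deficits* $e_i=(1+\epsilon)n-(x_{i+1}-x_i)$ are nonnegative and sum to $pu$. Starting from $x_1$, form $\lfloor p/(2d)\rfloor\ge7p/(16d)$ consecutive runs of $d$ splitters. All these splitters have rank at most $(1+\epsilon)N/2\le7N/8$.

Call a run *steady* if its internal deficits sum to at most $4du$. At most $p/(4d)$ runs are not steady, so at least $p/(8d)$ are steady. For a steady run starting at $x_i$, let $t_k=u\lfloor x_{i+k}/u\rfloor$. The tracks are all sequences that arise in this way from some balanced partition. Consecutive splitters in a steady run are more than $u$ apart, so different steady runs of one partition give different tracks. This proves (a).

There are at most $p/\epsilon$ choices of $t_0$. The numbers

$$\lceil(1+\epsilon)/\epsilon\rceil-(t_{k+1}-t_k)/u$$

are nonnegative integers, the $k$-th being at most $e_{i+k}/u+2$. They sum to at most $6d$, so they can be chosen in at most $2^{7d}$ ways. This bounds the number of tracks.

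For (b), note that $|t_k-t_0-kn|\le5du\le b/20$. Since $d$ is odd, $n=db/2$ is congruent to $b/2$ modulo $b$. Hence, for one of the two parities of $k$, all points $t_0+kn$ lie in the middle halves of their blocks. We take the $t_k$ of this parity as the central points. There are at least $(d-1)/2\ge2d/5$ of them.

As $2n=db$, their block indices form a progression with difference $d$ and span less than $d^2$. These blocks lie in at most two groups and belong to one pair in each. ∎

We say that a point is *hit* if some sample lies within distance $u$ of it. The next lemma shows that a round usually resolves only one scale of $f$.

**Lemma 17.** *Fix a point $t\in[b/5,4b/5]$ of a block. An $r$-round algorithm that takes at most $\kappa$ samples from the block hits $t$ with probability at most $32r\kappa/\theta$.*

*Proof.* Let $E_k$ be the event that all samples from the block in the first $k$ rounds are farther than $2\ell_{k+1}$ from $t$. The event $E_0$ always holds, and $E_r$ implies that $t$ is not hit.

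Let $v$ be a multiple of $\ell_k$ nearest to $t$. Condition on all heights other than $h_{k,v}$, and on a history of $k-1$ rounds that satisfies $E_{k-1}$. The height $h_{k,v}$ affects $f$ only within distance $3\ell_k/2$ of $t$. As $\ell_k\ge2$, it affects neither $f(x)$ nor $f(x-1)$ at any sampled position $x$. It is therefore still uniform. Its coefficient in $f(t)$ is at least $1/2$, so $f(t)$ is uniform on an interval of length at least $\ell_k/(8r)$.

Suppose that round $k$ samples the $a$-th key of the first processor in the block. If this key lies within $2\ell_{k+1}$ of $t$, then

$$|a-f(t)|\le\tfrac32\ell_{k+1}+1\le2\ell_{k+1}.$$

This has probability at most $32r\ell_{k+1}/\ell_k=32r/\theta$. The same argument applies to the second processor, with $t-f(t)$ in place of $f(t)$. Summing over the samples of all rounds bounds the probability that some $E_k$ fails. ∎

**Lemma 18.** *Fix such a point in each of $m$ distinct blocks. The probability that an $r$-round algorithm hits all $m$ points, while taking at most $\kappa$ samples from each of these blocks, is at most $(32r\kappa/\theta)^m$.*

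*Proof.* For each block and each history of that block, consider the goal of finishing with its point hit and at most $\kappa$ samples taken from it. Let $\psi$ be the largest conditional probability of reaching this goal, over all strategies for that block in the remaining rounds. Initially $\psi\le32r\kappa/\theta$ by Lemma 17, since exceeding $\kappa$ samples never helps.

By definition, no choice of samples for the next round increases $\psi$ in expectation. The blocks are conditionally independent, so the product of the $m$ values is a supermartingale. After round $r$, this product is the indicator of the event in the statement. ∎

**Theorem 19.** *For $p\ge3$, $r\ge1$ and $p^{-2}\le\epsilon\le1$,*

$$s_r(p,\epsilon)=\Omega\big(\epsilon^{-1/2}+\epsilon^{-1/2-1/(2r)}/r\big).$$

*Proof.* For $\epsilon>\epsilon_0$ the bound is a constant and holds trivially. Otherwise, consider an algorithm with ratio $s$ on Construction 15. By Lemma 16, every balanced partition takes at least $2d/5$ distinct splitters from some four processors. So $s\ge d/10$, even for an algorithm that knows the input in advance.

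For the second term, let $\kappa=20s/d$, and suppose that $32r\kappa/\theta\le2^{-45}$. The central blocks of a fixed track receive at most $4s$ samples in total. Fewer than $d/5$ of them receive more than $\kappa$, so at least $d/5$ receive at most $\kappa$.

By Lemma 18 and a union bound over this set of blocks, all points of the track are hit with probability at most $2^d\cdot2^{-9d}$. The expected number of fully hit tracks is thus at most $(p/\epsilon)2^{-d}$.

Success requires $p/(8d)$ fully hit tracks. By Markov's inequality, it has probability at most $8d\,2^{-d}/\epsilon$, which is below $1/2$ when $\epsilon_0$ is small enough. An algorithm that succeeds with probability $2/3$ must therefore have $32r\kappa/\theta>2^{-45}$, that is, $s=\Omega(d\theta/r)$. ∎

## 4 Discussion and related work

**Fixed-size collectives:** Suppose that samples are collected by gathers in which all processors send equally many keys, with padding where necessary. The collected volume is then at least $p$ times the ratio, so Theorem 13 rules out volume $O(p)$. With variable-size gathers, as in the BSP analysis of [15], our bounds concern the busiest sender and do not raise the total cost.

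**Search in rounds and direct products:** Kuhn, Locher and Wattenhofer [10] used two-party inputs with hidden randomness at many scales to prove lower bounds for selection. The factor $\theta$ in Lemma 17 mirrors the cost of ordered search in rounds [5]. Our interleaving has to be hard at every central point at once, because a partitioning algorithm chooses its own targets. Lemma 18 is a standard product argument for decision trees [6, 12, 13], adapted to rounds.

**Parallel balls into bins:** The function $\sqrt{\log p/\log\log p}$ also describes two-round non-adaptive allocation [1]. There, adaptivity and $\log^*p+O(1)$ rounds reduce the load to a constant [11]. In partitioning, the bound persists with unlimited adaptivity and central coordination.

**Limitations:** The results are asymptotic. The constants, particularly those of Phase 2, are far too large to suggest a practical speedup. We have not closed the polylogarithmic gap in $1/\epsilon$, and we do not know whether the gain from Phase 2 is possible with summed histograms alone.

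## 5 Conclusion

Histogramming reduces the average number of samples per processor to a constant, but it cannot do the same for the maximum. For comparison-based 2-balanced partitioning of large inputs in $r\ge2$ rounds, the optimal maximum is $\Theta(\sqrt{\log p/\log\min\{r,\log p\}})$. For $p^{-2}\le\epsilon\le1$, imbalance $1+\epsilon$ adds $\epsilon^{-1/2-1/(2r)}$ keys, up to factors polylogarithmic in $1/\epsilon$.
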